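# A SHORT PROOF OF THE RISK BOUNDS FOR THE NOISY RAYLEIGH QUOTIENT

Claude

*Autonomous unpublished manuscript*

## A RELATED WORK

**Risk Bounds for the Noisy Rayleigh Quotient** Anonymous (n.d.), called *the source* below, studies SGD with weight decay on a Rayleigh quotient with isotropic gradient noise (NRQ). Its Theorem 1, stated in its appendix as Theorem C.0.3, bounds $\mathbb{E}f_t$ from both sides, where $f_t$ is the squared overlap of the normalized weight with the optimal direction. This note derives both bounds from one exact formula for $\mathbb{E}f_t$. The only unknown in that formula is the mean of a nonnegative random variable. Bounding the variable by a constant gives the upper bound, and Markov's inequality gives the lower bound. No result of the source is assumed.

The source's proof is the only earlier one we know. It multiplies $f_t$ by a weight built from an auxiliary kernel, solves an integral inequality, estimates a triple integral and takes two limits (its equations 40–86). The ideas of weighting $f_t$ and of splitting on the event $\{f_t\ge\xi\}$ come from there, and our two estimates are rearrangements of its equations 43 and 74–75. The simplification is to use the classical integrating factor as the weight, and to do so before estimating anything. The kernel, the remainder and both limits then disappear. Integrating factors also underlie the textbook argument in the style of Grönwall (1919), and we claim no new general method. Unlike that argument, ours does not need to differentiate $\mathbb{E}f_t$ or to solve a differential inequality.

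**Norm and Direction Dynamics of SGD** Li et al. (2020, Section 5.1) show that the weight norm of a scale-invariant model satisfies an equation with no Brownian term. Wan et al. (2021) study its equilibrium and propose the angular update. Feng et al. (2017) approximate online PCA by diffusions on the sphere. For spherical Langevin dynamics with a quadratic energy, Gheissari et al. (2026, Lemma 2.1 and Corollary 2.2) derive the overlap equation and bound its drift by the spectral gap, in order to estimate mixing times. Lemma B.2.1 below is a known computation of this kind, also found in the source, and we prove it for completeness.

## B PRELIMINARIES

We use Itô's formula and two other standard facts (Ikeda & Watanabe, 1989; Øksendal, 2003). First, an Itô integral over $[0,t]$ with a bounded, continuous, adapted integrand has mean zero. Second, an SDE with smooth coefficients on an open set has a unique solution, which exists for all time unless it leaves every compact subset in finite time.

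### B.1 The model

Let $p\ge2$, let $\boldsymbol A=\operatorname{diag}(a_1,\dots,a_p)$ with $a_1\le\dots\le a_p$, and let $\eta,\lambda,\sigma>0$. For a weight $\boldsymbol X_t\in\mathbb R^p\setminus\{0\}$, write

$$
M_t=\|\boldsymbol X_t\|^2,\qquad \tilde{\boldsymbol X}_t=\frac{\boldsymbol X_t}{\sqrt{M_t}},\qquad \boldsymbol P_t=\boldsymbol I-\tilde{\boldsymbol X}_t\tilde{\boldsymbol X}_t^T,\qquad f_t=(\boldsymbol e_1^T\tilde{\boldsymbol X}_t)^2\in[0,1].
$$

The weight starts at a fixed $\boldsymbol X_0\neq0$ and follows

$$
d\boldsymbol X_t=-\frac{\eta}{\sqrt{M_t}}\,\boldsymbol P_t\Big(\tfrac12\boldsymbol A\tilde{\boldsymbol X}_t\,dt+\sigma\,d\boldsymbol B_t\Big)-\lambda\eta\boldsymbol X_t\,dt, \tag{1}
$$

where $\boldsymbol B_t$ is a standard Brownian motion in $\mathbb R^p$.

The factor $\frac12$ only fixes the scale of $\boldsymbol A$. The source uses two scales that differ by a factor of 2. We have chosen the one in its equation 38, from which its theorem is proved. Section D treats the other.

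The excess of the Rayleigh quotient over its minimum is

$$
D_t\triangleq\tilde{\boldsymbol X}_t^T\boldsymbol A\tilde{\boldsymbol X}_t-a_1=\sum_{i=2}^p(a_i-a_1)(\boldsymbol e_i^T\tilde{\boldsymbol X}_t)^2 .
$$

The squares in this sum add up to $1-f_t$, so

$$
0\le(a_2-a_1)(1-f_t)\le D_t\le(a_p-a_1)(1-f_t). \tag{2}
$$

### B.2 From the weight to its norm and overlap

**Lemma B.2.1.** *Equation 1 has a unique solution for all $t\ge0$, and $M_t$ equals the positive deterministic function $M(t)$ given by*

$$
M(t)^2=\frac{\eta(p-1)\sigma^2}{2\lambda}+e^{-4\lambda\eta t}\Big(M_0^2-\frac{\eta(p-1)\sigma^2}{2\lambda}\Big). \tag{3}
$$

*With $\gamma_t\triangleq\eta/M(t)$, we have*

$$
df_t=\big[\gamma_tf_tD_t+\sigma^2\gamma_t^2(1-pf_t)\big]dt+dN_t, \tag{4}
$$

*where $N_t$ is an Itô integral with bounded integrand.*

*Proof.* Since $\boldsymbol X_t^T\boldsymbol P_t=0$ and $\boldsymbol P_t$ is an orthogonal projection of rank $p-1$, Itô's formula gives

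$$
dM_t=\Big[-2\lambda\eta M_t+\frac{(p-1)\eta^2\sigma^2}{M_t}\Big]dt. \tag{5}
$$

Hence $(M_t^2)'=-4\lambda\eta M_t^2+2(p-1)\eta^2\sigma^2$, whose solution is equation 3. In particular $M_t$ stays between two positive constants. Thus $\boldsymbol X_t$ stays in a compact subset of $\mathbb R^p\setminus\{0\}$ and exists for all time.

Let $x_t=\boldsymbol e_1^T\boldsymbol X_t$. Because $\boldsymbol e_1^T\boldsymbol P_t\boldsymbol A\tilde{\boldsymbol X}_t=-D_t\,\boldsymbol e_1^T\tilde{\boldsymbol X}_t$, the first coordinate of equation 1 is

$$
dx_t=\big(\tfrac12\gamma_tD_t-\lambda\eta\big)x_t\,dt-\sigma\gamma_t\sqrt{M_t}\;\boldsymbol e_1^T\boldsymbol P_t\,d\boldsymbol B_t .
$$

Apply Itô's formula to $f_t=x_t^2/M(t)$, using $\|\boldsymbol P_t\boldsymbol e_1\|^2=1-f_t$:

$$
df_t=\Big[(\gamma_tD_t-2\lambda\eta)f_t+\sigma^2\gamma_t^2(1-f_t)-\frac{M'(t)}{M(t)}f_t\Big]dt-2\sigma\gamma_t(\boldsymbol e_1^T\tilde{\boldsymbol X}_t)\,\boldsymbol e_1^T\boldsymbol P_t\,d\boldsymbol B_t .
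$$

By equation 5, $M'/M=-2\lambda\eta+(p-1)\sigma^2\gamma_t^2$, which yields equation 4. The stochastic integrand has norm at most $2\sigma\sup_t\gamma_t<\infty$. □

## C PROOF OF THEOREM 1

The following is the source's Theorem C.0.3, with the range $\xi\in(\frac12,1)$ enlarged to $[0,1]$.

**Theorem C.0.1** (Theorem 1 of the source)**.** *Fix $\xi\in[0,1]$ and let $\varepsilon(t)=\mathbb P(f_t<\xi)$. With $\gamma_t=\eta/M(t)$, define*

$$
\begin{aligned}
g_1(t)&=(a_p-a_1)\gamma_t+p\sigma^2\gamma_t^2, &\qquad g_2(t)&=(a_p-a_1)\gamma_t+\sigma^2\gamma_t^2,\\
\tilde g_1(t)&=\xi(a_2-a_1)\gamma_t+p\sigma^2\gamma_t^2, & \tilde g_2(t)&=\xi(a_2-a_1)(1-\varepsilon(t))\gamma_t+\sigma^2\gamma_t^2,
\end{aligned}
$$

*and $G_1(t)=\int_0^tg_1(\tau)d\tau$, $\tilde G_1(t)=\int_0^t\tilde g_1(\tau)d\tau$. Then for every $t\ge0$,*

$$
\mathbb Ef_t\le e^{-G_1(t)}\Big[f_0+\int_0^tg_2(\tau)e^{G_1(\tau)}d\tau\Big], \tag{6}
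$$

$$
\mathbb Ef_t\ge e^{-\tilde G_1(t)}\Big[f_0+\int_0^t\tilde g_2(\tau)e^{\tilde G_1(\tau)}d\tau\Big]. \tag{7}
$$

*Proof.* For a constant $k\ge0$, put

$$
G(t)=\int_0^t\big(k\gamma_\tau+p\sigma^2\gamma_\tau^2\big)d\tau,\qquad Y_t=f_tD_t+kf_t\ \ge0 .
$$

By equation 4 and the product rule,

$$
d\big(e^{G(t)}f_t\big)=e^{G(t)}\big(\gamma_tY_t+\sigma^2\gamma_t^2\big)dt+e^{G(t)}dN_t .
$$

Both integrands are bounded on $[0,t]$. The stochastic integral therefore has mean zero, and Fubini's theorem gives

$$
\mathbb Ef_t=e^{-G(t)}\Big[f_0+\int_0^t\big(\gamma_\tau\,\mathbb EY_\tau+\sigma^2\gamma_\tau^2\big)e^{G(\tau)}d\tau\Big]. \tag{8}
$$

**Upper bound** Take $k=a_p-a_1$, so that $G=G_1$. By equation 2, $f_\tau D_\tau\le D_\tau\le k(1-f_\tau)$, and hence $Y_\tau\le k$. Substituting into equation 8 gives equation 6.

**Lower bound** Take $k=\xi(a_2-a_1)$, so that $G=\tilde G_1$. On the event $\{f_\tau\ge\xi\}$, equation 2 gives $f_\tau D_\tau\ge\xi D_\tau\ge k(1-f_\tau)$, and hence $Y_\tau\ge k$. Since $Y_\tau\ge0$ everywhere, $\mathbb EY_\tau\ge k(1-\varepsilon(\tau))$. Substituting into equation 8 gives equation 7. □

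To express the theorem through the risk $r_t=1-\mathbb Ef_t$ and the angular update $\Delta_t=\sqrt{p-1}\,\sigma\gamma_t$, subtract each bound from the identity $1=e^{-G(t)}[1+\int_0^tG'(\tau)e^{G(\tau)}d\tau]$ with the matching $G$. This gives

$$
r_t\ge e^{-G_1(t)}\Big[r_0+\int_0^t\Delta_\tau^2\,e^{G_1(\tau)}d\tau\Big],
$$

$$
r_t\le e^{-\tilde G_1(t)}\Big[r_0+\int_0^t\Big(\Delta_\tau^2+\frac{\xi(a_2-a_1)}{\sqrt{p-1}\,\sigma}\,\varepsilon(\tau)\Delta_\tau\Big)e^{\tilde G_1(\tau)}d\tau\Big].
$$

## D PROOF OF THE RESULTS UNDER THE OTHER SCALING

This section is not needed for Theorem C.0.1. It reconciles the source's two conventions.

In the source's notation $D_t=\delta_t(1-f_t)$, so our equation 4 has exactly the drift of its equation 38. The diffusion coefficient printed there lacks a factor $\sigma$. This does not matter, since the proof uses only that the coefficient is bounded.

The source's equations 9 and 156, on the other hand, correspond to our equation 1 with $\boldsymbol A$ in place of $\frac12\boldsymbol A$. For that model the constant in the upper bound must be corrected.

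**Corollary D.0.1.** *Let $\boldsymbol X_t$ solve equation 1 with $\boldsymbol A$ in place of $\frac12\boldsymbol A$. Then:*

1) *Equations 6 and 7 hold with the gaps $a_p-a_1$ and $a_2-a_1$ doubled.*

2) *Equation 7 also holds without doubling.*

3) *Equation 6 can fail without doubling.*

*Proof.* For 1), apply Theorem C.0.1 to the matrix $2\boldsymbol A$.

For 2), note that equation 4 now holds with $2D_t$ in place of $D_t$. The proof of equation 7 used only that $D_t$ is bounded and at least $(a_2-a_1)(1-f_t)$. Both are also true of $2D_t$.

For 3), take $a_2=\dots=a_p=a_1+1$ and $f_0=\frac34$, so that $D_0=\frac14$. Both sides of equation 6 equal $f_0$ at $t=0$. The drift of $f_t$ is bounded and continuous, so the right derivative of $\mathbb Ef_t$ at $0$ is

$$
2\gamma_0f_0D_0+\sigma^2\gamma_0^2(1-pf_0)=\tfrac38\gamma_0+\sigma^2\gamma_0^2(1-pf_0).
$$

The right derivative of the bound is

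$$
g_2(0)-g_1(0)f_0=\tfrac14\gamma_0+\sigma^2\gamma_0^2(1-pf_0),
$$

which is strictly smaller. Hence equation 6 fails for all sufficiently small $t>0$. □

## REFERENCES

Anonymous. Appendix to a paper on the noisy Rayleigh quotient. Manuscript under double-blind review, n.d. All theorem and equation numbers attributed to the source follow this appendix.

Yuanyuan Feng, Lei Li, and Jian-Guo Liu. Semi-groups of stochastic gradient descent and online principal component analysis: properties and diffusion approximations. *arXiv preprint arXiv:1712.06509*, 2017.

Reza Gheissari, Curtis Grant, and Tianmin Yu. Mixing times of Langevin dynamics for spiked matrix models. *arXiv preprint arXiv:2604.20008*, 2026.

Thomas H. Grönwall. Note on the derivatives with respect to a parameter of the solutions of a system of differential equations. *Annals of Mathematics*, 20(4):292–296, 1919.

Nobuyuki Ikeda and Shinzo Watanabe. *Stochastic Differential Equations and Diffusion Processes*. North-Holland, 2nd edition, 1989.

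Zhiyuan Li, Kaifeng Lyu, and Sanjeev Arora. Reconciling modern deep learning with traditional optimization analyses: The intrinsic learning rate. *Advances in Neural Information Processing Systems*, 33, 2020. arXiv:2010.02916.

Bernt Øksendal. *Stochastic Differential Equations: An Introduction with Applications*. Springer, 6th edition, 2003.

Ruosi Wan, Zhanxing Zhu, Xiangyu Zhang, and Jian Sun. Spherical motion dynamics: Learning dynamics of normalized neural network using SGD and weight decay. *Advances in Neural Information Processing Systems*, 34, 2021.
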